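\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\y}{\mathbf y}
\newcommand{\X}{\mathbf X}
\newcommand{\B}{\mathbf B}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\av}{\widehat{\mathbb E}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{remark}{\sc Remark}[section]

\title{Feature screening for multi-response linear models with a shared error scale: the exact cost of unknown heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle who knows the scale of every error can turn heteroscedasticity into a large gain by weighting. This paper determines how much of that gain remains in ultrahigh dimensional screening when the scales are unknown. We consider a fixed number $q$ of responses with conditionally Gaussian errors. The responses share one scale per observation, which may depend on the predictors without any smoothness. The predictors are bounded, and their weighted second moment matrices have $\ell_1$-bounded inverses. The oracle weights are capped at an effective sample size $k$, where $s^4\log p\ll k\ll n$ with logarithmic margins and $s=p^{o(1)}$ is the sparsity. In the worst case, the squared signal needed for sure screening is asymptotically the oracle level multiplied by exactly $q/(q-2)$ for $q\ge3$, by exactly $\frac14\log(n/k)$ for $q=2$, and by at least a constant times $(n/k)^{1/3}$ for $q=1$. For $q\ge2$ the limit is attained by a method based on linear programs, which recovers the active set exactly and needs no marginal correlation condition.
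\end{abstract}

\section{Introduction}

Feature screening reduces a huge number $p$ of predictors to a short list that contains the active ones. Since Fan and Lv (2008), much work has gone into protecting it from unequal error variances. He, Wang and Hong (2013) used quantiles for this purpose, and Chang, Tang and Wu (2013) used the self-studentization of empirical likelihood. Lu, Hu and Lin (2022) carried the latter idea to a $q$-dimensional response. Their method, MELSIS, has two aims: to use the responses jointly, and to adapt to heterogeneous variances.

Studentization keeps a statistic valid, but it does not make it efficient. The noise in the moment $X_j\y$ used by MELSIS is governed by the arithmetic mean of the error variances. The noise in weighted least squares is governed by their harmonic mean, which can be smaller by any factor. The weights can be learned when the variance is a regular function of a few predictors (Carroll, 1982; Robinson, 1987). Without such structure, every observation has its own unknown variance. How close can a screening method then come to the oracle who knows the variances?

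In this paper we show that the answer is decided by the number of responses, so the two aims of MELSIS are closely linked. Suppose that the errors are conditionally Gaussian and that the responses of an observation share one scale. Under the design and sparsity conditions of Section 4, with $p^{o(1)}$ active predictors, the worst-case ratio of the required squared signal to the oracle level is
\begin{equation}\label{price}
\Pi=\begin{cases} q/(q-2), & q\ge3,\\[2pt] \frac14\log(n/k), & q=2,\end{cases}
\end{equation}
up to a factor $1+o(1)$. Here $k$ is the effective sample size at which the oracle weights are capped. For $q=1$ the ratio is at least of order $(n/k)^{1/3}$. Thus three responses are necessary and sufficient for a bounded cost.

Two lines of earlier work are closest. The first concerns a common mean measured in groups with unknown variances. Bartlett (1936) and Neyman and Scott (1948) gave an estimating equation whose efficiency with $q$ replicates per group is $(q-2)/q$; see also Bickel and Klaassen (1986) and Carroll and Cline (1988). Our score for $q\ge3$ is a smoothed vector form of theirs, and the constant goes back to them. That theory is local and concerns a fixed number of parameters. The second line estimates a mean from single observations with arbitrary variances (Chierichetti et al., 2014; Liang and Yuan, 2020; Pensia, Jog and Loh, 2022; Diakonikolas et al., 2025). In particular, Compton and Valiant (2024) showed that two dimensions already allow rates comparable to those with known variances, up to logarithmic factors. For sparse regression, sharp results such as Obozinski, Wainwright and Jordan (2011) and Ndaoud and Tsybakov (2020) assume a common noise level.

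Relative to these works, we make three contributions. Firstly, we give a globally convergent algorithm for sparse regression that attains the weighted rate, with no extra logarithm when $q\ge3$. Secondly, we construct a ranking index that attains (\ref{price}) with correlated predictors, an unknown correlation among the responses, and scales that depend on the predictors. Finally, we prove that no screening rule improves (\ref{price}). Hence the classical constant is an exact limit, and the logarithm at $q=2$ cannot be removed.

Section 2 develops the method for $q\ge3$, and Section 3 extends it to $q=2$. Section 4 states the theoretical results. All proofs are in the Appendix. The paper is theoretical and reports no simulations.

\section{Screening method by a scale-free score}
\subsection{Motivation}

Let $(\X_i,\y_i)_{i=1}^n$ be i.i.d.\ copies of $(\X,\y)\in\mathbb R^p\times\mathbb R^q$, where
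\begin{equation}\label{model}
\y=\B\X+\varepsilon,\qquad \varepsilon=\sigma\,\Gamma^{1/2}\xi,\qquad \xi\sim N(0,I_q).
\end{equation}
The vector $\xi$ is independent of $(\X,\sigma)$. The scale $\sigma>0$ is not observed. It may be a function of $\X$, a latent variable, or a mixture of the two, so heteroscedastic multivariate $t$ and Cauchy errors are included. The matrix $\Gamma$ is unknown and is normalized by $\Gamma_{11}=1$.

Let $\bm\beta_j$ be the $j$th column of $\B$, let $\A=\{j:\bm\beta_j\ne0\}$, and let $s\ge1$ be a known bound on $|\A|$. We write $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms, $\|\cdot\|$ for Euclidean and operator norms, and $e_j$ for coordinate vectors.

For $h>0$ define
\[
\iota(h)=\E\frac1{\sigma^2+h^2},\qquad G(h)=\E\frac{\X\X^\top}{\sigma^2+h^2},\qquad N(h)=nh^2\iota(h).
\]
The function $N$ increases continuously from $0$ to $n$. For $0<k<n$, let $h_k$ solve $N(h_k)=k$. The weights $(\sigma_i^2+h_k^2)^{-1}$ are the oracle weights, capped so that none exceeds a fraction $1/k$ of their expected total. The cap has a negligible effect when $\sigma\gg h_k$. We measure the strength of a predictor by
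\begin{equation}\label{signal}
\mathcal S_j=\frac{\bm\beta_j^\top\Gamma^{-1}\bm\beta_j}{\Omega_{jj}},\qquad \Omega=\{nG(h_k)\}^{-1}.
\end{equation}
Without the cap, this is the noncentrality of the weighted least squares test of $\bm\beta_j=0$. We call $\mathcal S_j=2\log p$ the \emph{oracle level}; see Remark 4.1.

Consider an estimating function $\Psi(\y-\B\X)\X^\top$. We use scores of the following form, together with a majorant $\kappa$ of $\|\Psi\|^2$:
\begin{equation}\label{score}
\Psi(z)=\omega(a)z,\qquad \kappa(z)=a\,\omega(a)^2,\qquad a=\|z\|^2+h^2 .
\end{equation}
For a fixed value of $\sigma$, put
\[
w(\sigma)=q^{-1}\E\dv\Psi(\sigma\xi),\qquad v(\sigma)=q^{-1}\E\kappa(\sigma\xi).
\]
These are the slope of the score and a bound on its variance. If $2w(\sigma)-v(\sigma)\ge\gamma/\sigma^2$ for all $\sigma$, completing a square shows that the sandwich variance is at most $1/\gamma$ times the oracle variance, whatever the law of $(\X,\sigma)$. For $q\ge3$ we take
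\begin{equation}\label{om3}
\omega(a)=(q-2)/a .
\end{equation}

\begin{proposition}\label{p3}
For $q\ge3$, the choice (\ref{om3}) satisfies, for all $\sigma,h,t>0$,
\[
2w(\sigma)-v(\sigma)\ge\frac{q-2}{q}\cdot\frac{\PP(\chi^2_{q-2}\ge1/t)}{\sigma^2+th^2}.
\]
\end{proposition}

This is a smoothed form of Hardy's inequality. The expression $2\dv\Psi-\|\Psi\|^2$, and the special role of dimension three, are familiar from shrinkage estimation (Brown, 1971; Stein, 1981).

\subsection{A pilot estimator}

The score is useful only when the residuals are accurate to within $h$. This can be far below the error of any unweighted estimator, and the associated loss is not convex. We therefore lower $h$ gradually, in the spirit of Blake and Zisserman (1987). At each scale we take one Newton step in the form of a Dantzig selector (Cand\`es and Tao, 2007).

Let $\psi_h(z)=z/(\|z\|^2+h^2)$. Put $\Lambda=1$ if $q\ge3$ and $\Lambda=\log n$ if $q=2$, and let $\eta>0$ be a small constant. Let $\av$ denote the average over a subsample of size $n'$. Start from $\widetilde\B=0$ and $h=n2^n$, and repeat the following steps.
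\begin{enumerate}
\item Compute $r=\y-\widetilde\B\X$, $\hat\iota=\av\dv\psi_h(r)$ and $\widehat N=n'h^2\hat\iota$. If $\widehat N\le\eta^{-5}s^2\Lambda\log p$, stop and return $\widetilde\B$.
\item Replace $\widetilde\B$ by a minimizer of $|\B'|_1$ subject to
\begin{equation}\label{lp}
\Big|\av\big[\{\psi_h(r)-\nabla\psi_h(r)(\B'-\widetilde\B)\X\}\X^\top\big]\Big|_\infty\le\eta^{3/2}h\hat\iota/s,
\end{equation}
and then halve $h$.
\end{enumerate}

\subsection{A new ranking index}

Write $\vartheta=\log n$. Split the sample into parts of sizes $n_1=n_2=\lfloor n/\vartheta\rfloor$ and $n_3=n-2n_1$, with averages $\av_1,\av_2,\av_3$.

On the first part, compute the pilot $\widetilde\B$, with columns $\widetilde{\bm\beta}_j$. Let $h$ be the first visited scale at which $\widehat N\le k/\vartheta^3$, and use this $h$ in (\ref{score}). From the final residuals $r=(r_1,\dots,r_q)^\top$, form the symmetric matrix $\widehat\Gamma$ by sample medians:
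\[
\widehat\Gamma_{ll}=\big(\operatorname{med}|r_l/r_1|\big)^2,\qquad
\widehat\Gamma_{ll'}=\widehat\Gamma_{l'l'}\operatorname{med}(r_l/r_{l'})\quad(l<l').
\]
On the other two parts, put $z=\widehat\Gamma^{-1/2}(\y-\widetilde\B\X)$. Define
\[
\widehat H=q^{-1}\av_2\{\dv\Psi(z)\X\X^\top\},\qquad \widehat V=q^{-1}\av_2\{\kappa(z)\X\X^\top\}.
\]
Following Cai, Liu and Luo (2011), let $\hat\theta_j$ minimize $|\theta|_1$ subject to $|\widehat H\theta-e_j|_\infty\le\mu$, where $\mu=\vartheta^{-4}/s$. A bias correction as in Zhang and Zhang (2014) gives
\[
U_j=\widehat\Gamma^{-1/2}\widetilde{\bm\beta}_j+\av_3\{(\hat\theta_j^\top\X)\Psi(z)\},\qquad
\hat d_j^{\,2}=\hat\theta_j^\top\widehat V\hat\theta_j/n_3 .
\]
For a fixed $\delta\in(0,1)$, the ranking index and the selected model are
\[
l_j=\|U_j\|^2/\hat d_j^{\,2},\qquad \widehat\A=\{j:l_j\ge2(1+\delta)\log p\}.
\]
We declare failure and return the empty set if a program is infeasible, if the pilot reaches $h<2^{-n}$, or if a required inverse or square root does not exist. The method solves $p+O(n)$ linear programs of polynomial size.

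\subsection{Comparison with the existing methods}

The covariance of $X_j\y$ is at least $\E(X_j^2\sigma^2)\Gamma$. Suppose that $\sigma$ is independent of $\X$ and $\E\X\X^\top=I_p$. The sample moment behind MELSIS then has covariance at least $\E\sigma^2\,\Gamma/n$, while the benchmark in (\ref{signal}) is $\Gamma/\{n\iota(h_k)\}$. If $\sigma^2$ equals $1$ or $1/n$ with equal probabilities and $k=o(n)$, these differ by a factor of order $n$.

In addition, $U_j$ estimates a regression coefficient rather than a marginal moment. Hidden predictors, which are active but have $\E X_j\y=0$, therefore need no conditioning set.

\section{Extension to two responses}

For $q=2$ the function (\ref{om3}) vanishes, which reflects the failure of Hardy's inequality in the plane. We replace it by a score with a second, much larger scale:
\begin{equation}\label{om2}
\omega(a)=\frac{4b}{a(a+b)\varphi(a)},\qquad \varphi(a)=2+\log(1+b/a),\qquad b=h^2\vartheta^7n/k .
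\end{equation}
The rest of the method is unchanged.

\begin{proposition}\label{p2}
For $q=2$, let $\varphi_0=\varphi(h^2)$. The choice (\ref{om2}) satisfies, for all $\sigma,h,t>0$,
\[
2w(\sigma)-v(\sigma)\ge\frac{4(\varphi_0-1)}{\varphi_0^2}\cdot\frac{e^{-1/(2t)}}{\sigma^2+th^2}-\frac4b .
\]
\end{proposition}

Our choice of $b$ makes the last term negligible and gives $\varphi_0=\log(n/k)+O(\log\log n)$. This is the source of the second line of (\ref{price}).

\section{Theoretical properties}

Throughout, $q$ and $K\ge2$ are fixed and $p\ge n\ge3$. All other quantities, including the law of $(\X,\sigma)$, may vary with $n$.

\subsection{Theoretical properties of the new method}

\begin{itemize}
\item[(C1)] We have $\max_j|X_j|\le K$ and $|\A|\le s$, and the eigenvalues of $\Gamma$ lie in $[1/K,K]$. Moreover, $|\B|_1\le2^n$, $N(2^{-n})\le1$ and $N(2^n)\ge n/2$.
\item[(C2)] For every $h>0$, $\lambda_{\min}\{G(h)\}\ge\iota(h)/K$.
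\end{itemize}
The second sentence of (C1) only limits the number of iterations, and it allows the scales to differ by exponential factors. Condition (C2) says that the accurate observations have a nondegenerate design.

\begin{theorem}\label{t1}
Let $q\ge2$ and assume (C1) and (C2). There are positive constants $\eta$ and $C_1$, depending only on $q$ and $K$, with the following property. If $m=\eta^{-6}s^2\Lambda\log p\le n/2$, then with probability at least $1-1/p$ the pilot computed from the whole sample satisfies
\[
\|\widetilde\B-\B\|_F^2\le C_1\frac{\Lambda\,s\log p}{n\,\iota(h_m)} .
\]
\end{theorem}

For $q\ge3$ this is the usual sparse regression rate, with the error variance replaced by the harmonic mean of $\sigma^2+h_m^2$. The sharp constant needs two further conditions.
\begin{itemize}
\item[(C2$'$)] For every bounded, positive, nonincreasing function $g$, the matrix $\E\{g(\sigma)\X\X^\top\}/\E g(\sigma)$ has an inverse whose columns have $\ell_1$ norm at most $K$.
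\item[(C3)] We have $k\ge s^4(\log n)^{20}\log p$ and $\log(n/k)/\log\log n\to\infty$.
\end{itemize}
Condition (C2$'$) implies (C2). If $\sigma$ is independent of $\X$, it concerns only $(\E\X\X^\top)^{-1}$. It then holds for standardized predictors with equicorrelation $\rho\ge0$ whenever $K\ge2/(1-\rho)$. Condition (C3) holds for $s=n^{a_1}$, $\log p=n^{a_2}$ and $k=n^{a_3}$ with $4a_1+a_2<a_3<1$. We have not optimized its exponents.

\begin{theorem}\label{t2}
Let $q\ge2$, fix $\delta\in(0,1)$, take $\eta$ from Theorem \ref{t1}, and assume (C3). Then $\PP(\widehat\A=\A)\to1$, uniformly over all models (\ref{model}) that satisfy (C1), (C2$'$) and
\[
\min_{j\in\A}\mathcal S_j\ge2(1+2\delta)\,\Pi\,\big(\sqrt{\log p}+\sqrt{\log s}\big)^2 .
\]
\end{theorem}

\subsection{Optimality among all screening methods}

For $q=1$, put $\Pi=c_0(n/k)^{1/3}$, where $c_0>0$ is a sufficiently small absolute constant.

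\begin{theorem}\label{t3}
Let $q\ge1$, fix $\delta\in(0,1)$, and assume (C3). Let $\check\A$ be any screening rule, possibly randomized, that retains at most $p^{\delta/2}$ predictors. For all large $n$ there is a model (\ref{model}) satisfying (C1) and (C2$'$), with $\A=\{j\}$ and
\[
\mathcal S_j=2(1-\delta)\,\Pi\log p,
\]
such that $\PP(\A\subset\check\A)\to0$ along these models. In these models $\Gamma=I_q$, the predictors are independent, and $\sigma$ is a function of one inactive predictor.
\end{theorem}

Suppose that $q\ge2$ and $\log s=o(\log p)$, as is automatic under (C3) when $\log p$ grows like a power of $n$. Theorems \ref{t2} and \ref{t3} then identify $2\Pi\log p$ as the exact minimax threshold for $\min_{j\in\A}\mathcal S_j$. Above it, the active set can be recovered exactly. Below it, no list of $p^{o(1)}$ predictors has the sure screening property uniformly over the class.

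\begin{remark}\upshape
The factor $\Pi$ is due to ignorance of the scales. The models used for Theorem \ref{t3} have $\sigma\ge1$, random signs $X_1,\dots,X_{p-1}$, and $\bm\beta_j=\tau e_1$. Change $\tau$ so that $\mathcal S_j=2(1+\delta)\log p$; then $\tau\to0$. An oracle can compute $Z_l=\sum_iX_{il}y_{i1}/\sigma_i^2$ for $l<p$. Put $I=\sum_i\sigma_i^{-2}$. Given the scales, $Z_j\sim N(\tau I,I)$, and every other $Z_l$ is centered and sub-Gaussian with variance proxy $(1+\tau^2)I$. Since $I\Omega_{jj}\ge1-o_p(1)$, the largest $Z_l$ identifies $j$ with probability tending to one.
\end{remark}

\begin{remark}\upshape
Some sharing of the scale among responses is essential. If each response may have an unrelated scale, adding independent pure noise responses to the $q=1$ example preserves its cost for every $q$. For $q=1$ we prove only the lower bound.
\end{remark}

\appendix
\section{Proofs}

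The positive constants $c,C$ depend only on $q$ and $K$. We use Bernstein's inequality in this form: an average of $n$ i.i.d.\ variables, bounded by $M$ in absolute value and with variance at most $v$, exceeds its mean by more than $\sqrt{2vt/n}+2Mt/n$ with probability at most $e^{-t}$.

Both choices of $\omega$ satisfy $|\omega^{(i)}(a)|\le Ca^{-1-i}$ for $i\le2$. For (\ref{om2}), this follows from $\varphi\ge2$ and $|\varphi^{(i)}(a)|\le Ca^{-i}$ for $i=1,2$. Hence, for $i=0,1,2$,
\begin{equation}\label{der}
\|\nabla^i\psi_h(z)\|+\|\nabla^i\Psi(z)\|\le\frac{C}{(\|z\|+h)^{1+i}},\qquad
\|\nabla^i\kappa(z)\|\le\frac{C}{(\|z\|+h)^{2+i}} .
\end{equation}
Gaussian integration by parts gives $qw(\sigma)=\E\{\|\xi\|^2\omega(\sigma^2\|\xi\|^2+h^2)\}$. Both choices of $\omega$ are positive and decreasing; for (\ref{om2}), note that $a\varphi(a)$ is increasing. So $w$ is bounded, positive and nonincreasing. By the Cauchy--Schwarz inequality,
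\begin{equation}\label{wv}
w(\sigma)^2\le v(\sigma)\,\E\frac{\|\xi\|^4}{\sigma^2\|\xi\|^2+h^2}\le\frac{Cv(\sigma)}{\sigma^2+h^2}.
\end{equation}

\medskip\noindent\textbf{Proof of Proposition \ref{p3}.}
Since $\|z\|^2\le a$,
\[
2\dv\Psi-\kappa=\frac{2q(q-2)}a-\frac{4(q-2)\|z\|^2}{a^2}-\frac{(q-2)^2}a\ge\frac{(q-2)^2}a .
\]
The $\chi^2_q$ density at $u$ is $u/(q-2)$ times the $\chi^2_{q-2}$ density. Therefore
\[
\E\frac{q-2}{\sigma^2\chi_q^2+h^2}=\E\frac{1}{\sigma^2+h^2/\chi^2_{q-2}}\ge\frac{\PP(\chi^2_{q-2}\ge1/t)}{\sigma^2+th^2}.
\]
Multiplying by $(q-2)/q$ completes the proof. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{p2}.}
Regard $\varphi$ as a function of $z$, and let $\mathcal L$ be the Laplacian. We have $\Psi=-2\nabla\log\varphi$, so $2\dv\Psi-\|\Psi\|^2=-4\mathcal L\varphi/\varphi$. In the plane, $\mathcal L\log(\|z\|^2+u)=4u/(\|z\|^2+u)^2$. Also $\kappa-\|\Psi\|^2=h^2\omega^2\le16h^2/(a\varphi)^2$. Thus
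\[
2\dv\Psi-\kappa\ge\frac{16h^2}{a^2}\Big(\frac1\varphi-\frac1{\varphi^2}\Big)-\frac{16(h^2+b)}{\varphi\,(a+b)^2}
\ge\frac{16h^2}{a^2}\cdot\frac{\varphi_0-1}{\varphi_0^2}-\frac8b,
\]
because $2\le\varphi\le\varphi_0$. Finally,
\[
\E\frac{h^2}{(\sigma^2\chi_2^2+h^2)^2}\ge\frac{e^{-1/(2t)}}2\int_0^{1/t}\frac{h^2\,du}{(\sigma^2u+h^2)^2}=\frac{e^{-1/(2t)}}{2(\sigma^2+th^2)} .
\]
Take expectations in the previous display and divide by $q=2$. \qed

\medskip
Two lemmas are needed for Theorems \ref{t1} and \ref{t2}.

\begin{lemma}\label{mom}
Let $q\ge2$, let the eigenvalues of $\Gamma$ lie in $[1/K,K]$, and put $D=\|\varepsilon\|+h$ and $\varpi=(\sigma^2+h^2)^{-1}$. Then
\[
\E(hD^{-3}\mid\X,\sigma)\le C\varpi,\qquad
c\varpi I_q\preceq\E\{\nabla\psi_h(\varepsilon)\mid\X,\sigma\}\preceq C\varpi I_q .
\]
Moreover, $\E D^{-4}\le C\iota(h)/h^2$. If $N(h)\ge1$, then $\E D^{-2}\le C\Lambda\iota(h)$.
\end{lemma}

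\begin{proof}
Condition on $(\X,\sigma)$. For $\sigma\le h$, use $D\ge h$. For $\sigma>h$, insert the bound $\PP(\|\varepsilon\|\le t)\le C\min(1,t/\sigma)^q$ into
\[
\E D^{-i}=i\int_0^\infty\PP(\|\varepsilon\|\le t)(t+h)^{-i-1}dt .
\]
This gives the bound for $D^{-3}$, and hence for $D^{-4}\le D^{-3}/h$. It also bounds the conditional mean of $D^{-2}$ by $C\varpi$ when $q\ge3$, and by $C\varpi\log\{e/(h^2\varpi)\}$ when $q=2$. In the second case Jensen's inequality gives $\E D^{-2}\le C\iota(h)\log\{en/N(h)\}$.

In an eigenbasis of $\Gamma$, the conditional mean of $\nabla\psi_h(\varepsilon)$ is diagonal by symmetry. By integration by parts, its $l$th entry is $\E\{\xi_l^2/(\|\varepsilon\|^2+h^2)\}$. This is at most $C\min(\sigma^{-2},h^{-2})$. Restricting to $\|\xi\|\le1$ shows that it is at least $c\varpi$.
\end{proof}

\begin{lemma}\label{pilot}
Let $q\ge2$ and assume (C1) and (C2). Let $\eta=\eta(q,K)$ be small enough, let $m$ be as in Theorem \ref{t1}, and suppose $2m\le n'\le n$. With probability at least $1-1/p$, the following statements hold. The pilot does not fail, and $c\iota(h)\le\hat\iota\le C\iota(h)$ at every visited scale. It stops at a scale $h'$ with $n'h'^2\iota(h')\le m$. The final error $\Delta=\B-\widetilde\B$ satisfies $K|\Delta|_1\le h'$ and
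\[
|\Delta|_1^2\le4qs\|\Delta\|_F^2\le\frac{Cs^2\Lambda\log p}{n'\iota(h')} .
\]
\end{lemma}

\begin{proof}
Until the last paragraph, the constants do not depend on $\eta$. Put
\[
\nu=\eta^2/s,\qquad m_0=\nu^{-2}\Lambda\log p=\eta^2m,\qquad N'(h)=n'h^2\iota(h).
\]
Call a scale $h=n2^{n-l}$, $l=0,1,\dots$, admissible if $N'(h)\ge m_0/4$. By (C1), admissible scales exceed $2^{-n}$, so there are at most $4p$ of them. We write $\iota=\iota(h)$.

\emph{Concentration.} Let $F$ be $hD^{-3}$ or an entry of $\nabla\psi_h(\varepsilon)$. By (\ref{der}) and Lemma \ref{mom}, $|F|\le C/h^2$ and $\E F^2\le C\iota/h^2$. The entries of $\psi_h(\varepsilon)\X^\top$ are centered, are bounded by $C/h$, and have variance at most $C\Lambda\iota$. At an admissible scale, $\{\Lambda\log p/N'(h)\}^{1/2}\le2\nu$. Bernstein's inequality and a union bound show that, with probability at least $1-1/p$, at all admissible scales,
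\begin{equation}\label{conc}
|\av\psi_h(\varepsilon)\X^\top|_\infty\le C\nu h\iota,\qquad
|(\av-\E)F|+|(\av-\E)F\X\X^\top|_\infty\le C\nu\iota .
\end{equation}
The rest of the proof is deterministic on this event.

Let $\mathcal K$ be the set of $q\times p$ matrices $W$ with $|W_{\A^c}|_1\le|W_\A|_1$, where subscripts select columns. Put $Q_h(W)=\operatorname{tr}\{WG(h)W^\top\}$. By (C2), every $W\in\mathcal K$ satisfies
\begin{equation}\label{cone}
|W|_1^2\le4qs\|W\|_F^2\le CsQ_h(W)/\iota .
\end{equation}
Thus $\nu\iota|W|_1^2\le C\eta^2Q_h(W)$. For small $\eta$, Lemma \ref{mom} and (\ref{conc}) now give
\begin{equation}\label{quad}
\av\, hD^{-3}\|W\X\|^2\le CQ_h(W),\qquad
\av\,(W\X)^\top\nabla\psi_h(\varepsilon)W\X\ge cQ_h(W).
\end{equation}

\emph{Induction.} We claim that at each visited scale,
\begin{equation}\label{inv}
h\text{ is admissible},\qquad \Delta=\B-\widetilde\B\in\mathcal K,\qquad Q_h(\Delta)\le\nu h^2\iota .
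\end{equation}
At the start, $N'(h)\ge n'/2$ and $\Delta=\B$. Also $Q_h(\B)\le K^24^n\iota\le\nu h^2\iota$, because $n\ge2m$.

Suppose that (\ref{inv}) holds. By (\ref{cone}), $\|\Delta\X\|\le K|\Delta|_1\le C\eta h\le h/2$. Hence $\|\cdot\|+h\ge D/2$ on the segment from $\varepsilon$ to $r=\varepsilon+\Delta\X$. By (\ref{der}),
\begin{align}
\|\nabla\psi_h(r)-\nabla\psi_h(\varepsilon)\|&\le C\eta hD^{-3},\label{tay1}\\
\|\psi_h(r)-\nabla\psi_h(r)\Delta\X-\psi_h(\varepsilon)\|&\le CD^{-3}\|\Delta\X\|^2.\label{tay2}
\end{align}
Lemma \ref{mom}, (\ref{conc}) and (\ref{tay1}) give $c\iota\le\hat\iota\le C\iota$. The stopping level is $m_0/\eta$. For small $\eta$, stopping therefore implies $N'(h)\le m$. Continuing implies $N'(h)\ge m_0$, and then $h/2$ is admissible because $N'(h/2)\ge N'(h)/4$.

Suppose that the algorithm continues. By (\ref{conc}), (\ref{quad}) and (\ref{tay2}), the left side of (\ref{lp}) at $\B'=\B$ is at most
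\[
C\nu h\iota+CQ_h(\Delta)/h\le C\nu h\iota .
\]
The right side is $\eta^{-1/2}\nu h\hat\iota$, so $\B$ is feasible. The minimizer $\B^+$ then has $|\B^+|_1\le|\B|_1$, which implies $W=\B-\B^+\in\mathcal K$. Subtract the constraints for $\B$ and $\B^+$, and use (\ref{quad}) and (\ref{tay1}). This yields
\[
cQ_h(W)\le\av\,(W\X)^\top\nabla\psi_h(r)W\X\le C\eta^{-1/2}\nu h\iota|W|_1 .
\]
By (\ref{cone}), $Q_h(W)\le C\eta^{-1}\nu^2sh^2\iota=C\eta\nu h^2\iota$. Since $Q_{h/2}\le4Q_h$ and $\iota(h/2)\ge\iota(h)$, the claim (\ref{inv}) holds at $h/2$ when $\eta$ is small.

\emph{Conclusion.} Fix such an $\eta$. There are finitely many admissible scales, so the algorithm stops. At that point $Q_{h'}(\Delta)\le\nu m/n'\le Cs\Lambda\log p/n'$, and (\ref{cone}) gives the stated bound.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t1}.}
Apply Lemma \ref{pilot} with $n'=n$. Since $N(h')\le m$, we have $h'\le h_m$, and so $\iota(h')\ge\iota(h_m)$. \qed

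\medskip\noindent\textbf{Proof of Theorem \ref{t2}.}
Put $\epsilon=\vartheta^{-8}/s$. All $o(1)$ terms are uniform in $j$ and in the model. Now $h$ denotes the scale selected in Section 2.3, and $\iota=\iota(h)$.

\emph{Step 1: the first subsample.} By (C3), Lemma \ref{pilot} applies with $n'=n_1$, and we work on its event. The level $k/\vartheta^3$ lies below the initial value of $\widehat N$ and above the stopping level. Comparing $\widehat N$ at $h$ and $2h$ gives $n_1h^2\iota\asymp k/\vartheta^3$. Since $h'\le h$, the lemma and (C3) yield
\begin{equation}\label{s1}
N(h)\asymp k/\vartheta^2,\qquad |\Delta|_1\le Cs\vartheta\sqrt{\frac{\log p}{n\iota}}\le C\epsilon h .
\end{equation}

We next show that $\|\widehat\Gamma-\Gamma\|\le C\epsilon$ with probability tending to one. For $l\ne l'$, the ratio $\varepsilon_l/\varepsilon_{l'}$ is Cauchy, with median $\Gamma_{ll'}/\Gamma_{l'l'}$ and scale in $[c,C]$. For $l\ne1$, the median of $|\varepsilon_l/\varepsilon_1|$ is $\Gamma_{ll}^{1/2}$, because the standardized pair is exchangeable. Both densities are bounded below near their medians.

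Let $\rho=(m/n_1)^{1/2}\le C\epsilon$, and let $h^\circ$ solve $(h^\circ)^2\iota(h^\circ)=\rho^2$. Then $\|r-\varepsilon\|\le h'\le h^\circ$. For bounded $t>0$, the event $\{|r_l/r_1|\le t\}$ is determined by the signs of two linear forms in $r$, whose coefficient vectors have norms in $[1,C]$. The same holds for $\{r_l/r_{l'}\le t\}$ with bounded real $t$. Replacing $r$ by $\varepsilon$ can change a sign only if the corresponding form in $\varepsilon$ is at most $Ch^\circ$ in absolute value. That event does not involve the pilot, and its probability is at most $C\E\min(1,h^\circ/\sigma)\le C\rho$.

By Hoeffding's inequality, at any such fixed $t$, each empirical distribution function is within $C\rho$ of the population one for $\varepsilon$, with probability $1-O(e^{-m})$. Take $t$ at a distance equal to a large multiple of $\rho$ on either side of each median. This proves the claim.

From now on, condition on a first subsample with these properties. Put $T=\widehat\Gamma^{-1/2}\Gamma^{1/2}$ and $\Delta'=\widehat\Gamma^{-1/2}\Delta$, and redefine $D=\|\sigma\xi\|+h$. Then $\|T-I_q\|\le C\epsilon$ and $z=\sigma T\xi+\Delta'\X$. Every point $z'$ on the segment from $\sigma T\xi$ to $z$ has $\|z'-\sigma\xi\|\le C\epsilon D$. By (\ref{der}),
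\begin{equation}\label{pert}
\begin{gathered}
\|\Psi(z')-\Psi(\sigma\xi)\|\le C\epsilon D^{-1},\\
\|\nabla\Psi(z')-\nabla\Psi(\sigma\xi)\|+|\kappa(z')-\kappa(\sigma\xi)|\le C\epsilon D^{-2}.
\end{gathered}
\end{equation}
Lemma \ref{mom} gives $\E D^{-2}\le C\vartheta\iota$ and $\E D^{-4}\le C\iota/h^2$.

\emph{Step 2: the second subsample.} Let $H=\E\{w(\sigma)\X\X^\top\}$ and $V=\E\{v(\sigma)\X\X^\top\}$. By (\ref{pert}) and Bernstein's inequality, with probability tending to one,
\begin{equation}\label{HV}
|\widehat H-H|_\infty+|\widehat V-V|_\infty\le C\epsilon\vartheta\iota+C\iota\sqrt{\vartheta\log p/N(h)}\le C\epsilon\vartheta\iota .
\end{equation}
Apply Proposition \ref{p3} or \ref{p2} with $t=\vartheta$. For $q=2$, (\ref{s1}) gives $1/b\le C\iota\vartheta^{-5}$, and (C3) gives $\varphi_0\sim\log(n/k)$. In both cases, for all $\sigma$,
\begin{equation}\label{key}
2w(\sigma)-v(\sigma)\ge\frac{\gamma}{\sigma^2+\vartheta h^2}-C\iota\vartheta^{-5},\qquad \gamma=\frac{1-o(1)}{\Pi}.
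\end{equation}
Since $\Pi\le\vartheta$ for large $n$, taking expectations gives $\E w(\sigma)\ge c\iota/\vartheta^2$. Condition (C2$'$) with $g=w$ then gives $|H^{-1}e_j|_1\le C\vartheta^2/\iota$. By (\ref{HV}), $H^{-1}e_j$ is feasible in the program for $\hat\theta_j$, because $C\epsilon\vartheta^3\le\mu$. Writing $\theta=\hat\theta_j$, we obtain
\begin{equation}\label{theta}
|\theta|_1\le C\vartheta^2/\iota,\qquad |H\theta-e_j|_\infty\le2\mu .
\end{equation}

\emph{Step 3: the variance.} We have $N(\sqrt\vartheta h)\le\vartheta N(h)<k$, so $\vartheta h^2\le h_k^2$. Multiply (\ref{key}) by $(\theta^\top\X)^2$ and take expectations. With (\ref{theta}), this gives
\begin{align*}
\theta^\top V\theta&\le2\theta^\top H\theta-\gamma\,\theta^\top G(h_k)\theta+C\iota\vartheta^{-5}|\theta|_1^2\\
&\le2e_j^\top\theta-\gamma\,\theta^\top G(h_k)\theta+o(1/\iota)\\
&\le n\Omega_{jj}/\gamma+o(1/\iota).
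\end{align*}
The last line follows by completing the square. Note that $n\Omega_{jj}\ge1/G(h_k)_{jj}\ge c/\iota$.

In the other direction, (\ref{wv}) and the Cauchy--Schwarz inequality give
\[
(1-2\mu)^2\le\big[\E\{w(\sigma)X_j\,\theta^\top\X\}\big]^2\le C\iota\,\theta^\top V\theta .
\]
Also $|\theta^\top(\widehat V-V)\theta|\le C\epsilon\vartheta^5/\iota=o(1/\iota)$. Since $n_3/n\to1$,
\begin{equation}\label{var}
\frac c{n\iota}\le\hat d_j^{\,2}=\{1+o(1)\}\frac{\theta^\top V\theta}{n_3}\le\{1+o(1)\}\Pi\,\Omega_{jj}.
\end{equation}

\emph{Step 4: the third subsample.} Condition also on a second subsample satisfying (\ref{HV}). Let $S=(\theta^\top\X)\Psi(z)$. The score is odd, so $\Psi(\sigma T\xi)$ is centered given $(\X,\sigma)$. By rotation invariance, $\E\{\nabla\Psi(\sigma\xi)\mid\X,\sigma\}=w(\sigma)I_q$. Integrating $\nabla\Psi$ from $\sigma T\xi$ to $z$ and using (\ref{pert}), we get
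\[
\|\E S-\Delta'H\theta\|\le C|\theta|_1\,\epsilon\vartheta\iota\,|\Delta|_1\le C\mu|\Delta|_1 .
\]
Hence, by (\ref{s1}), (\ref{theta}) and (\ref{var}),
\[
\|\E U_j-\widehat\Gamma^{-1/2}\bm\beta_j\|=\|\E S-\Delta'e_j\|\le C\mu|\Delta|_1=o\big(\hat d_j\sqrt{\log p}\big).
\]
For a unit vector $u$, we have $\E[\{u^\top\Psi(\sigma\xi)\}^2\mid\X,\sigma]\le v(\sigma)$. So (\ref{pert}) gives
\[
\E(u^\top S)^2\le\theta^\top V\theta+C\epsilon\vartheta\iota|\theta|_1^2=\{1+o(1)\}\,n_3\hat d_j^{\,2}.
\]
Moreover, $\|S\|\le C\vartheta^2/(\iota h)$. For $t\le2\log p$, the linear term in Bernstein's inequality is therefore at most $C\hat d_j\vartheta^2\log p/\sqrt{N(h)}=o(\hat d_j\sqrt{\log p})$.

Fix $\alpha\in(0,1)$, and apply Bernstein's inequality on a sufficiently fine finite net of unit vectors. For all large $n$ and $0\le t\le2\log p$,
\[
\PP\Big[\|U_j-\widehat\Gamma^{-1/2}\bm\beta_j\|>\hat d_j\big\{\sqrt{2t}+\alpha\sqrt{\log p}\big\}\Big]\le C_\alpha e^{-t},
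\]
where $C_\alpha$ depends only on $\alpha$ and $q$. Take $t=(1+\alpha^2)\log p$ for $j\notin\A$, and $t=\log s+\alpha^2\log p$ for $j\in\A$. Outside an event of probability at most $2C_\alpha p^{-\alpha^2}$,
\begin{align*}
\sqrt{l_j}&\le\sqrt{2\log p}+3\alpha\sqrt{\log p} &&(j\notin\A),\\
\sqrt{l_j}&\ge\{1-o(1)\}\sqrt{\mathcal S_j/\Pi}-\sqrt{2\log s}-3\alpha\sqrt{\log p} &&(j\in\A).
\end{align*}
If $\alpha$ is small in terms of $\delta$, the threshold $2(1+\delta)\log p$ separates the two groups. \qed

\medskip
The lower bound uses scale distributions with nearly least Fisher information, an approach that goes back to Huber (1964). The two-point distribution for $q=1$ is of the type used by Liang and Yuan (2020).

Let $\phi_u$ be the $N(0,uI_q)$ density. Given a law of $\sigma^2$, put $f=\E\phi_{\sigma^2}$ and
\[
J=\int(\partial_1f)^2/f=q^{-1}\int\|\nabla f\|^2/f .
\]

\begin{lemma}\label{fisher}
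Under (C3), for large $n$ there is a law of $\sigma^2$ on $[1,n^2]$ with the following properties. If $q\ge2$, then $n\E\sigma^{-2}\ge k$, $\iota(h_k)\sim\E\sigma^{-2}$ and $\Pi J\le\{1+o(1)\}\iota(h_k)$. If $q=1$, then $\Pi J\le\iota(h_k)/8$.
\end{lemma}

\begin{proof}
For $q\ge2$, put $R=n/k$ and $\ell=\log R\to\infty$. We use the heat equation $\mathcal L\phi_u=2\partial_u\phi_u$. We also use $\int\|\nabla F\|^2/F=-\int(\mathcal LF)\log F$, which holds for Gaussian mixtures $F$ with variances in $[1,R]$.

\emph{The case $q\ge3$.} Let $\sigma^2$ be uniform on $[1,R]$, and put $F=\int_1^R\phi_u\,du$. Then $\mathcal LF=2(\phi_R-\phi_1)$ and $F\le F(0)\le C$. Restricting to $u\ge R/2$ gives $F(z)\ge cR^{1-q/2}e^{-\|z\|^2/R}$. Therefore
\[
\int\frac{\|\nabla F\|^2}F=2\int(\phi_1-\phi_R)\log F\le(q-2)\ell+C .
\]
Since $\int_1^Ru^{-1}du=\ell$, we obtain $J/\E\sigma^{-2}\le(q-2)/q+o(1)$.

\emph{The case $q=2$.} Let $\sigma^2$ have density proportional to $\log(R/u)$ on $[1,R]$, and put $F=\int_1^R\log(R/u)\phi_u\,du$. Integration by parts in $u$ gives
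\[
\mathcal LF=2\int_1^R(\phi_u-\phi_1)\frac{du}u .
\]
Also $F\le F(0)=\ell^2/(4\pi)$.

Fix $u\in[1,R)$ and put $t=\log(R/u)$. Let $Y$ have density $2\log(R/x)/(t^2x)$ on $[u,R]$. Then $\E Y^{-1}\le\min(1,2/t)/u$. By Jensen's inequality,
\[
F(z)\ge\frac{t^2}{4\pi}\,\E e^{-\|z\|^2/(2Y)}\ge\frac{t^2}{4\pi}\exp\Big\{-\frac{\|z\|^2}{2u}\min(1,2/t)\Big\}.
\]
Thus $\int\phi_u\log F\ge\log\{t^2/(4\pi)\}-\min(1,2/t)$. It follows that
\[
\int\frac{\|\nabla F\|^2}F\le2\int_0^\ell\big\{2\log(\ell/t)+\min(1,2/t)\big\}dt=4\ell+O(\log\ell).
\]
Since $\int_1^Ru^{-1}\log(R/u)\,du=\ell^2/2$, we obtain $J/\E\sigma^{-2}\le\{4+o(1)\}/\ell$.

In both cases the normalizing constant of the density is at most $R$, so $n\E\sigma^{-2}/k\to\infty$. Because $\sigma\ge1$, we have $\iota(h)\ge\E\sigma^{-2}/(1+h^2)$. Hence $h_k\to0$ and $\iota(h_k)\sim\E\sigma^{-2}$.

\emph{The case $q=1$.} Let $\sigma^2=1$ with probability $\varrho=2k/n$, and let $\sigma^2=R=\varrho^{-4/3}$ otherwise. Then $N(1)\ge k$, so $h_k\le1$ and $\iota(h_k)\ge\varrho/2$. Using $f\ge(1-\varrho)\phi_R$,
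\[
J\le\frac2R+\frac{2\varrho^2}{1-\varrho}\int\frac{(\phi_1')^2}{\phi_R}\le C\big(R^{-1}+\varrho^2\sqrt R\big)\le C\varrho^{4/3},
\]
where $C$ is absolute. The claim follows for small $c_0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t3}.}
Let the predictors be independent. Let $X_1,\dots,X_{p-1}$ be uniform on $\{-1,1\}$, and let $X_p$ be uniform on $[-\sqrt3,\sqrt3]$. Let $\sigma^2$ have the law in Lemma \ref{fisher}, and for the moment let it be independent of $\X$. For $j<p$, let $P_j$ be the law of the sample when $\Gamma=I_q$ and
\[
\B=\tau e_1e_j^\top,\qquad \tau^2=\frac{2(1-\delta)\Pi\log p}{n\iota(h_k)} .
\]

\emph{Step 1: the likelihood ratio.} Put $f_\pm=f(\cdot\mp\tau e_1)$, $\bar f=(f_++f_-)/2$ and $\zeta=(f_+-f_-)/(f_++f_-)$. Let $P_0$ be the law of the sample when $\y$ has density $\bar f$ and is independent of $\X$. Then
\[
L_j=\frac{dP_j}{dP_0}=\prod_{i=1}^n\{1+X_{ij}\zeta(\y_i)\}.
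\]
Write $M_i=\int\zeta^i\bar f$. We have
\[
M_2\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le4\tau^2\int\big(\partial_1\sqrt f\big)^2=\tau^2J .
\]
For $0<\alpha\le1$, the even coefficients in the power series of $(1+x)^{1+\alpha}$ are nonnegative and sum to $2^\alpha$. Hence
\begin{equation}\label{renyi}
\log\E_0L_j^{1+\alpha}\le\tfrac12\alpha(1+\alpha)n\tau^2J+nM_4 .
\end{equation}
For $\alpha=1$ the last term can be omitted.

Let $d=p^{\delta/2}$. The left side of (\ref{renyi}) does not depend on $j$, and $\sum_jP_0(j\in\check\A)\le d$. By the inequalities of H\"older and Jensen,
\begin{equation}\label{avg}
\frac1{p-1}\sum_{j<p}P_j(j\in\check\A)\le\big(\E_0L_1^{1+\alpha}\big)^{1/(1+\alpha)}\Big(\frac d{p-1}\Big)^{\alpha/(1+\alpha)}.
\end{equation}

\emph{Step 2: the average tends to zero.} For $q=1$, take $\alpha=1$. Lemma \ref{fisher} gives $n\tau^2J\le\frac14\log p$, so (\ref{avg}) is $O(p^{-1/8})$.

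For $q\ge2$, the lemma gives $n\tau^2J\le2\{1-\delta+o(1)\}\log p$ and $\tau^2\le C\Pi\log p/k\to0$. Under $P_j$, we have $\zeta(\y)=\E(X_j\mid\y)$ and $\E(X_j\mid\y,\sigma)=\tanh(\tau e_1^\top\y/\sigma^2)$. By Jensen's inequality, $\tau\le1\le\sigma$ and (C3),
\[
nM_4\le Cn\tau^4\E\sigma^{-4}\le Cn\tau^4\E\sigma^{-2}\le C\Pi^2(\log p)^2/k=o(\log p).
\]
Take $\alpha=\delta/2$. The logarithm of the right side of (\ref{avg}) is at most
\[
\alpha\Big\{1-\delta-\frac{1-\delta/2}{1+\delta/2}+o(1)\Big\}\log p,
\]
which tends to $-\infty$.

\emph{Step 3: making the scale a function of $X_p$.} Let $M=n^3$ and $U=|X_p|/\sqrt3$, and let $g_0$ be the quantile function of $\sigma^2$. For shifts $t_0,\dots,t_{M-1}\in[0,1)$, define
\[
\sigma^2=g_0\big(\text{the fractional part of }MU+t_{\lfloor MU\rfloor}\big).
\]
For every choice of shifts, this fractional part is uniform and independent of the cell $\lfloor MU\rfloor$. So $\sigma^2$ has the required law, and $\E(\X\X^\top\mid\sigma)$ is diagonal with entries $1,\dots,1,1+O(1/M)$. Thus, for large $n$, (C1) and (C2$'$) hold with $K=2$, and $\mathcal S_j=2(1-\delta)\Pi\log p$.

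Now draw the shifts independently and uniformly. With probability at least $1-1/n$, the $n$ observations fall in different cells. Given any such predictors, the scales are i.i.d.\ with the law above. The law of the sample, averaged over the shifts, is therefore within $1/n$ of $P_j$ in total variation. By Step 2, the probability of retaining $j$, averaged over $j$ and the shifts, tends to zero. Some choice of $j$ and the shifts gives a probability no larger than this average. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bartlett, M. S. (1936). The information available in small samples. \emph{Proc. Cambridge Philos. Soc.} 32.

Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. \emph{Adv. Appl. Math.} 7.

Blake, A. and Zisserman, A. (1987). \emph{Visual Reconstruction}. MIT Press.

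Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106.

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. \emph{Ann. Statist.} 10.

Carroll, R. J. and Cline, D. B. H. (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. \emph{Biometrika} 75.

Chang, J., Tang, C. Y. and Wu, Y. (2013). Marginal empirical likelihood and sure independence feature screening. \emph{Ann. Statist.} 41.

Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. \emph{Proc. SODA}.

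Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. \emph{Proc. STOC}.

Diakonikolas, I., Kane, D. M., Liu, S. and Pittas, T. (2025). Entangled mean estimation in high dimensions. \emph{Proc. STOC}.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.

He, X., Wang, L. and Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. \emph{Ann. Statist.} 41.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.

Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. \emph{Proc. COLT}.

Lu, J., Hu, Q. and Lin, L. (2022). Feature screening for multi-response linear models by empirical likelihood. arXiv preprint.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory} 66.

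Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.

Obozinski, G., Wainwright, M. J. and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. \emph{Ann. Statist.} 39.

Pensia, A., Jog, V. and Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. \emph{Inf. Inference} 11.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica} 55.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

\endgroup
\end{document}
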